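\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\leak}{\mathrm{leak}}
\newcommand{\eps}{\varepsilon}

\title{TwinSteer: Optimal Concept Erasure During Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models are steered one token or one denoising step at a time. The guarantees behind steering, however, concern a single activation vector and usually only linear probes. We determine the cost of removing a concept from a whole sequence, against every adversary, when each edit is made without the label and without the later tokens. For Gaussian sequences, the $\chi^2$-information about any $k$-class concept can be reduced to an $\eps$ fraction at total squared Mahalanobis disturbance $(k-1)\log(1/\eps)$, up to an arbitrarily small excess. This bound does not depend on the length, the dimension, or the form of the concept. For long sequences it is optimal, including the constant. Our eraser, TwinSteer, is an explicit streaming procedure that produces any prescribed output law exactly, so it also switches concepts. The bound extends to other distributions through their relative entropy from a strongly log-concave reference. We also prove that a family of interventions can erase every concept if and only if it can override every readout, and we deduce the optimal number of interventions for discrete samplers.
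\end{abstract}

\section{Introduction}

Language models and diffusion models build their outputs in many small steps. Activation steering controls them by modifying the internal state at each step \citep{rimsky}. A successful intervention should remove or replace a concept in everything the model produces, while changing little else.

For one activation vector and linear probes, this problem is well understood. LEACE \citep{belrose} is the affine map of least disturbance that removes all correlation with a concept. MidSteer \citep{gaintseva} extends it to concept switching. Recent work treats nonlinear adversaries as well \citep{chowdhury,akbari,saillenfest,simai}. In all these formulations, the editor sees the whole object that it must protect.

During generation, the editor sees only a prefix, while the adversary sees the finished sequence. Protecting tokens separately does not close this gap. If $X_1,X_2$ are independent standard Gaussian tokens and $Z=\operatorname{sign}\langle X_1,X_2\rangle$, then each token is independent of $Z$. An optimal single-token eraser therefore does nothing, and the pair still determines $Z$. Treating the sequence as one long vector is not an option either, because the first token must be released before the last one exists.

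In this work, we solve the worst-case problem under this constraint. One might expect the cost to grow with the number of steps, or with the nonlinearity of the concept. For Gaussian sequences it does neither, and linear concepts are asymptotically the hardest.

Our \textbf{contributions} are the following:
\begin{itemize}
\item We introduce \textbf{TwinSteer}, a causal procedure that needs no labels at inference and erases or switches any $k$-class concept \textbf{against all adversaries on the whole sequence} (Theorem~\ref{thm:main}). Given a predictor of the concept from prefixes, its work per coordinate is independent of the length and the dimension (Theorem~\ref{thm:time}).
\item We prove a \textbf{matching lower bound} for all causal edits, including nonlinear and randomized ones. The worst-case price tends to exactly $(k-1)\log(1/\eps)$ (Theorem~\ref{thm:price}).
\item We prove an \textbf{equivalence between erasure and steering} for general families of interventions (Theorem~\ref{thm:dual}). For discrete samplers with $T$ steps, we deduce that $\Theta(\sqrt{Tk\log(1/\eps)})$ interventions are necessary and sufficient in the worst case (Theorem~\ref{thm:tokens}).
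\end{itemize}

\section{Related Work}

\noindent\textbf{Affine erasure and steering.}
INLP \citep{ravfogel}, LEACE \citep{belrose}, Representation Surgery \citep{singh} and MidSteer \citep{gaintseva} control linear predictors or low-order moments. We keep the least-squares objective of LEACE and MidSteer, and sum it over all steps.

\medskip\noindent\textbf{Nonlinear erasure and privacy.}
\citet{chowdhury} study the information retained under perfect erasure. \citet{akbari}, \citet{saillenfest} and \citet{simai} construct nonlinear erasers, and the last two also use them for steering. For binary concepts and scalar outputs, \citet{divol} characterize optimal erasure without labels. They transport the positive and negative parts of a signed density to a common law. We borrow this idea, and apply it to an auxiliary variable whose sign is known before generation starts. These methods are all offline. Sequential release under a privacy constraint was formulated earlier, for example by \citet{erdogdu}. We know of no previous bound for general concepts that is independent of the length.

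\medskip\noindent\textbf{Causal transport.}
The couplings of \citet{marton} and \citet{talagrand} change a product law one coordinate at a time, at a cost controlled by relative entropy. \citet{bkm} extend the quadratic bound to strongly log-concave laws, and \citet{backhoff} develop causal transport in general. \citet{etesami} give online algorithms that move a random input into a target set. These results control the law of the output. They do not make it uninformative about the input: an invertible transport map erases nothing.

\medskip\noindent\textbf{In summary}, earlier work gives offline erasers and causal transport maps. We obtain a causal eraser with the optimal worst-case cost.

\section{Preliminaries}

\subsection{Steering step by step}

Let $X=(X_1,\dots,X_T)$ have law $P$, with $X_t\in\R^d$ unless stated otherwise. The $X_t$ may be token activations, or the noise vectors used by a sampler. A \textbf{concept} is a random variable $Z\in\{1,\dots,k\}$, jointly defined with $X$, with class probabilities $p_z>0$. We put $m=k-1$. Logarithms are natural. For random vectors, $\|F\|^2=\E|F|^2$ and $\Var(F)=\|F-\E F\|^2$. We write $|x|_M^2=x^\top Mx$.

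\begin{definition}[Causal edit]
A \textbf{causal edit} is a sequence $Y_t=f_t(X_1,\dots,X_t,\Omega)$, where the $f_t$ are measurable and the private randomness $\Omega$ is independent of $(X,Z)$.
\end{definition}

The steering vector at step $t$ is $Y_t-X_t$. The \textbf{disturbance} is $\E|Y-X|_M^2$, for a positive definite matrix $M$ on $\R^{Td}$.

\subsection{Guardedness against all predictors}

Let $\phi=(\phi_1,\dots,\phi_m)$ be an orthonormal basis of the mean-zero functions of $Z$. Set $\Delta(X)=\E[\phi(Z)\mid X]$. The $\chi^2$-information between $Z$ and $Y$ is $\chi^2(Z;Y)=\|\E[\phi(Z)\mid Y]\|^2$.

\begin{definition}[Leakage]
If $Y$ is independent of $Z$ given $X$, its \textbf{leakage} is
\begin{equation}\label{eq:leak}
\leak(Y)=\frac{\chi^2(Z;Y)}{\chi^2(Z;X)}=\frac{\|\E[\Delta(X)\mid Y]\|^2}{\|\Delta\|^2},
\end{equation}
with the convention $0/0=0$.
\end{definition}

Zero leakage means that $Y$ and $Z$ are independent. Leakage at most $\eps$ gives $I(Z;Y)\le\chi^2(Z;Y)\le m\eps$. The same bounds then hold for anything computed from $Y$, including the model's output.

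Every bounded mean-zero function $D(X)\in\R^m$ is proportional to $\Delta$ for some concept. To see this, take $\phi$ orthonormal for the uniform law and set, for small $c>0$,
\begin{equation}\label{eq:realize}
\PP(Z=z\mid X)=\tfrac1k\bigl(1+c\langle\phi(z),D(X)\rangle\bigr).
\end{equation}

\subsection{Triangular transport}

List the $n=Td$ scalar coordinates token by token. A map is \textbf{increasing triangular} if its $j$th component depends only on $x_1,\dots,x_j$ and is nondecreasing in $x_j$. Such maps are causal and are closed under composition.

For an absolutely continuous law $P$, let $\Phi_P$ be the map whose components are the successive conditional distribution functions. It sends $P$ to the uniform law on $[0,1]^n$. The conditional quantile functions form its almost sure inverse $\Phi_P^{-1}$. Both maps are increasing triangular.

\begin{theorem}[\citealp{talagrand,bkm}]\label{thm:bkm}
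Let $R$ have density $e^{-V}$, with $V\in C^2$ and $\nabla^2V\succeq M\succ0$. Let $\KL(P\|R)<\infty$. The increasing triangular map $\Psi$ sending $R$ to $P$ is unique up to $R$-null sets, and
\[
\int|\Psi(x)-x|_M^2\,dR(x)\le2\,\KL(P\|R).
\]
\end{theorem}

The cited result has $M$ equal to a multiple of $I$. For general $M$, write $M=A^\top A$ with $A$ lower triangular and positive on the diagonal, and conjugate by $A$.

\section{Theoretical Results}

We begin with the affine case, which suggests the right answer. We then attain that answer against all adversaries and show that it cannot be improved. Finally, we turn to other kinds of intervention.

\subsection{Connection between causal steering and LEACE}

Let $X$ be centered with identity covariance, which a triangular whitening map can arrange. Let $\Pi$ project onto the column space of $\Sigma_{XZ}=\Cov(X,\phi(Z))$. LEACE for the whole sequence is $I-\Pi$, which is generally not causal. Instead, factor
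\[
I-(1-\eps)\Pi=K^\top K,
\]
with $K$ lower triangular and positive on the diagonal. Put $Y=KX+(I-KK^\top)^{1/2}G$, where $G$ is independent standard Gaussian noise. This edit is causal and affine in $X$. It satisfies $\Cov(Y)=I$ and $\Sigma_{YZ}^\top\Sigma_{YZ}=\eps\,\Sigma_{XZ}^\top\Sigma_{XZ}$. Since $1-x\le-\log x$,
\[
\E|Y-X|^2=2\operatorname{tr}(I-K)\le-2\log\det K\le m\log(1/\eps).
\]
For a sum of scalar tokens, this is a discrete relative of the Brownian bridge transformation of \citet{jeulin}. In general it controls only linear probes. We now obtain the same cost against every probe.

\subsection{Optimal causal erasure and switching}

The basic operation is a \textbf{round}. Let $U$ be uniform on $[0,1]^n$. Let $F(U)$ be a real function with mean zero, and choose $\lambda>0$ with $|\lambda F|\le\theta<1$. For $w=\pm1$, let $P_w$ have density $1-w\lambda F$. Draw an independent uniform sign $W$, and set
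\begin{equation}\label{eq:round}
\Xi=\Phi_{P_W}(U),\qquad U'=\Phi_{\mathrm{Law}(\Xi)}(\Xi).
\end{equation}
The first map steers $F$ up or down according to the hidden sign. The second restores the uniform law. Each output has two possible inputs, its twins, one for each sign.

\begin{lemma}[One round]\label{lem:round}
Let $F'(U')=\E[F(U)\mid U']$, and suppose $\|F\|>0$. Then
\begin{align}
\lambda F'(U')&=\E[W\mid U'],\label{eq:twin}\\
\lambda^2\|F'\|^2&\le1-\|F'\|^2/\|F\|^2,\label{eq:bessel}\\
2I(W;U')&\le(1+\theta^2)\lambda^2\|F'\|^2.\label{eq:info}
\end{align}
\end{lemma}

By Eq.~\ref{eq:twin}, the best estimate of $\lambda F$ is also the best estimate of an independent coin. The two estimates cannot both be accurate, which gives Eq.~\ref{eq:bessel}. Together with Eq.~\ref{eq:info}, this bounds the information revealed about the coin by the decrease in $\log\|F\|$, up to a factor $1+\theta^2$. Theorem~\ref{thm:bkm} converts that information into disturbance. \textbf{TwinSteer} repeats such rounds on the residual leak, following the schedule in Appendix~\ref{app:alg}.

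\begin{theorem}[TwinSteer]\label{thm:main}
Let $R$ and $M$ be as in Theorem~\ref{thm:bkm}. Let $P$ and $Q$ be any laws with finite relative entropy from $R$. Let $X\sim P$, and let $Z$ be any $k$-class concept. For $\eps\in(0,1)$ and $\theta\in(0,1/4]$, put
\[
C_\theta=m(1+\theta^2)\bigl(\log(1/\eps)+6\theta\bigr).
\]
Then TwinSteer is a causal edit with $Y\sim Q$, $\leak(Y)\le\eps$, and
\begin{equation}\label{eq:main}
\sqrt{\E|Y-X|_M^2}\le\sqrt{2\KL(P\|R)}+\sqrt{2\KL(Q\|R)+C_\theta}.
\end{equation}
In particular, if $P=Q=R$, the disturbance is at most $C_\theta$, which tends to $m\log(1/\eps)$ as $\theta\to0$.
\end{theorem}

The proofs are in Appendices~\ref{app:round} and~\ref{app:main}.

\medskip\noindent\textbf{Connection with concept switching.}
The choice $Q=P$ erases the concept and preserves the law of the sequence. The choice $Q=\mathrm{Law}(X\mid Z=c)$ switches every class to the target class $c$, since
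\[
\sum_zp_z\,\chi^2\bigl(\mathrm{Law}(Y\mid Z=z)\,\big\|\,Q\bigr)=\chi^2(Z;Y)\le m\eps.
\]
MidSteer matches cross-covariances, whereas this bound compares the laws of whole sequences.

\medskip
To state the running time, let $U=\Phi_P(X)$. The \textbf{prefix predictor} returns the law of $Z$ given $U_1,\dots,U_j$. Predictors of this kind are used in guided decoding \citep{yang}.

\begin{theorem}[Streaming implementation]\label{thm:time}
Let $\chi=\chi^2(Z;X)>0$ and $p=\min_zp_z$. TwinSteer uses
\[
S=O(m\kappa^2/\theta^2)\ \text{ rounds, where }\ \kappa=\log\frac{5\sqrt m}{\theta\sqrt{\eps\chi p}}.
\]
Suppose the law of $Z$ given $U$ is constant on the cells of a product grid with $L$ intervals per coordinate. Once its schedule is fixed, TwinSteer runs online. Per coordinate, it uses at most $2^SL$ calls to the prefix predictor, $O(m(S+1)2^SL)$ exact arithmetic operations, and one component each of $\Phi_P$ and $\Phi_Q^{-1}$.
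\end{theorem}

The proof is in Appendix~\ref{app:time}. With the other parameters fixed, the operation count is linear in $Td$ and quasi-polynomial in $1/\eps$.

\subsection{The exact price of causal erasure}

Let $P=N(0,\Sigma)$ with $\Sigma\succ0$, let $M=\Sigma^{-1}$, and assume $d\ge m$. Define
\[
\mathrm{Price}_T(k,\eps)=\sup_Z\ \inf\bigl\{\E|Y-X|_M^2:\ Y\text{ is a causal edit with }\leak(Y)\le\eps\bigr\}.
\]
The supremum is over $k$-class concepts, and the law of $Y$ is unrestricted.

\begin{theorem}[Exact price]\label{thm:price}
For all $T$ and all $\eps\in(0,1)$,
\[
\frac{T}{T+1}\Bigl(1+\frac T\eps\Bigr)^{-1/T}m\log\frac1\eps\ \le\ \mathrm{Price}_T(k,\eps)\ \le\ m\log\frac1\eps.
\]
Hence $\mathrm{Price}_T(k,\eps)\to(k-1)\log(1/\eps)$ as $T\to\infty$. For exact erasure, $\mathrm{Price}_T(k,0)\ge mT$.
\end{theorem}

The proof is in Appendix~\ref{app:price}. The two bounds agree to first order once $T$ is large and $T\gg\log(1/\eps)$. The hard concepts are clipped linear functions of the sequence. Offline, a projection erases them exactly at cost $m$, so the logarithm is due to causality.

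The lower bounds concern the variance of $Y-X$. Taking $Q$ to be a translate of $P$ therefore shows that the term $2\KL(Q\|R)$ in Eq.~\ref{eq:main} is also sharp.

\subsection{Erasure with general interventions}

We now allow any input space, any output space, and any family $\mathcal K$ of Markov kernels from $X$ to $Y$. We assume that $\mathcal K$ is closed under finite mixtures, and that its output laws are absolutely continuous with respect to one probability law $Q$. The second assumption always holds for text outputs. For example, $\mathcal K$ may describe a fixed language model with randomly chosen affine edits at every layer, under a budget on their expected size.

\begin{theorem}[Erasure is equivalent to steering]\label{thm:dual}
For $\eps\in(0,1)$, the following are equivalent:
\begin{itemize}
\item[\textup{(E)}] For every $k$-class concept, $\inf_{\mathcal K}\leak(Y)\le\eps$.
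\item[\textup{(S)}] For every bounded measurable readout $g$ with values in $\R^m$,
\[
\inf_{\mathcal K}\Bigl\{\Var\bigl(\E[g(Y)\mid X]\bigr)-\eps\Var\bigl(g(Y)\bigr)\Bigr\}\le0.
\]
\end{itemize}
\end{theorem}

In (S), the intervention is tailored to one known readout, and it overrides the input's influence on that readout. In (E), one intervention defeats all readouts together. The proof, in Appendix~\ref{app:dual}, is a minimax argument in the style of the hard-core lemma \citep{impagliazzo}.

We apply it to discrete samplers, which consume one independent random seed per token. An intervention replaces a seed.

\begin{theorem}[Number of interventions]\label{thm:tokens}
Let $X_1,\dots,X_T$ be independent, with values in standard Borel spaces. For every $k$-class concept and $\eps\in(0,1)$,
\[
\inf\ \E\,\#\{t:Y_t\ne X_t\}\le\tfrac12\sqrt{Tm\log(1/\eps)},
\]
where the infimum is over causal edits with $Y\sim P$ and $\leak(Y)\le\eps$. Conversely, let the seeds be uniform signs, $\eps\le1/4$ and $T\ge m\log(1/\eps)$. Then for some $k$-class concept, every sign-valued causal edit with leakage at most $\eps$ replaces at least $\frac1{400}\sqrt{Tm\log(1/\eps)}$ seeds in expectation.
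\end{theorem}

The proof is in Appendix~\ref{app:tokens}.

\medskip\noindent\textbf{Scope of the results.}
TwinSteer assumes access to the sequence law and the prefix predictor, and we do not analyze how to learn them. Its signs must be secret and drawn afresh for each sequence. Its running time is exponential in $k$. Theorems~\ref{thm:price} and~\ref{thm:tokens} concern the worst concept, and particular concepts may be cheaper. When we edit a sampler's noise, we measure the size of the intervention. The resulting change in the output also depends on the model's sensitivity.

\section{Examples}

\noindent\textbf{Diffusion samplers.}
Consider any sampler $H_t=G_t(H_1,\dots,H_{t-1})+\sigma_tX_t$, with measurable $G_t$ and independent standard Gaussian $X_t$. No condition is placed on the distribution it generates. Let $Z$ be a concept of its unsteered trajectory. Add the steering vector $\sigma_t(Y_t-X_t)$ at step $t$. By Theorem~\ref{thm:main}, the steered trajectory has the original law and leakage at most $\eps$, while $\sum_t\E|Y_t-X_t|^2\le C_\theta$. Switching to class $c$ adds at most $2\log(1/p_c)$ to this bound, because then $dQ/dP\le1/p_c$.

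\medskip\noindent\textbf{Persistent concepts.}
A topic or a style may shift every token, so that even an offline eraser has a cost proportional to $T$. In the usual Gaussian model, the loss from working causally and without labels is then of lower order.

\begin{corollary}\label{cor:classes}
Let $X\mid Z=z\sim N(\mu_z,\Sigma)$, $M=\Sigma^{-1}$, and $B=\E|\mu_Z-\E X|_M^2$. TwinSteer attains leakage at most $\eps$ with
\[
\sqrt{\E|Y-X|_M^2}\le\sqrt B+\sqrt{C_\theta}.
\]
Every $Y$ with $\chi^2(Z;Y)\le\eps\chi^2(Z;X)$, even one that uses the label and the whole sequence, satisfies
\[
\sqrt{\E|Y-X|_M^2}\ge(1-m\eps)\sqrt B-m\sqrt\eps.
\]
\end{corollary}

The proof is in Appendix~\ref{app:classes}. For fixed $k$, the ratio of the bounds tends to one whenever $\eps\to0$ and $\log(1/\eps)=o(B)$.

\section{Conclusion}

We have shown that step-by-step steering can protect a whole sequence against every adversary. For long Gaussian sequences, the worst-case disturbance is $(k-1)\log(1/\eps)$, and an explicit streaming procedure comes arbitrarily close to it. Three questions remain open: the exact price at a fixed length, an implementation polynomial in $k$ and $1/\eps$, and a comparable bound for all log-concave sequences.

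\section*{Impact Statement}

Causal erasure could help remove sensitive attributes from activations, speech or video as they are produced. It could also conceal information that a safety monitor needs. Our results are theoretical, and errors in a learned sequence model or predictor would weaken the guarantees.

\begin{thebibliography}{99}
\bibitem[Akbari et al.(2026)]{akbari} R.~Akbari, M.~Afshari, and V.~N. Boddeti. Obliviator reveals the cost of nonlinear guardedness in concept erasure. arXiv:2603.07529, 2026.
\bibitem[Backhoff et al.(2017)]{backhoff} J.~Backhoff, M.~Beiglb\"ock, Y.~Lin, and A.~Zalashko. Causal transport in discrete time and applications. \emph{SIAM J. Optim.}, 27(4), 2017.
\bibitem[Basu Roy Chowdhury et al.(2025)]{chowdhury} S.~Basu Roy Chowdhury, A.~Dubey, A.~Beirami, R.~Kidambi, N.~Monath, A.~Ahmed, and S.~Chaturvedi. Fundamental limits of perfect concept erasure. \emph{AISTATS}, 2025.
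\bibitem[Belrose et al.(2023)]{belrose} N.~Belrose, D.~Schneider-Joseph, S.~Ravfogel, R.~Cotterell, E.~Raff, and S.~Biderman. LEACE: Perfect linear concept erasure in closed form. \emph{NeurIPS}, 2023.
\bibitem[Bogachev et al.(2005)]{bkm} V.~I. Bogachev, A.~V. Kolesnikov, and K.~V. Medvedev. Triangular transformations of measures. \emph{Sb. Math.}, 196(3), 2005.
\bibitem[Divol and Gaucher(2024)]{divol} V.~Divol and S.~Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.
\bibitem[Erdogdu and Fawaz(2015)]{erdogdu} M.~A. Erdogdu and N.~Fawaz. Privacy-utility trade-off under continual observation. \emph{ISIT}, 2015.
\bibitem[Etesami et al.(2020)]{etesami} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. \emph{SODA}, 2020.
\bibitem[Fan(1953)]{fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
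\bibitem[Gaintseva et al.(2026)]{gaintseva} T.~Gaintseva, A.~Stepanov, Z.~Liu, M.~Benning, G.~Slabaugh, J.~Deng, and I.~Elezi. MidSteer: Optimal affine framework for steering generative models. arXiv:2605.05220, 2026.
\bibitem[Impagliazzo(1995)]{impagliazzo} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. \emph{FOCS}, 1995.
\bibitem[Jeulin and Yor(1990)]{jeulin} T.~Jeulin and M.~Yor. Filtration des ponts browniens et \'equations diff\'erentielles stochastiques lin\'eaires. \emph{S\'eminaire de Probabilit\'es XXIV}, 1990.
\bibitem[Marton(1986)]{marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory}, 32(3), 1986.
\bibitem[Ravfogel et al.(2020)]{ravfogel} S.~Ravfogel, Y.~Elazar, H.~Gonen, M.~Twiton, and Y.~Goldberg. Null it out: Guarding protected attributes by iterative nullspace projection. \emph{ACL}, 2020.
\bibitem[Rimsky et al.(2024)]{rimsky} N.~Rimsky, N.~Gabrieli, J.~Schulz, M.~Tong, E.~Hubinger, and A.~M. Turner. Steering Llama 2 via contrastive activation addition. \emph{ACL}, 2024.
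\bibitem[Saillenfest(2026)]{saillenfest} A.~Saillenfest. MUtE: A dual framework for concept erasure and counterfactual interventions. arXiv:2609.11253, 2026.
\bibitem[Simai et al.(2026)]{simai} I.~Simai, S.~Ravfogel, and U.~Shaham. Principled nonlinear concept erasure and steering. arXiv:2610.32516, 2026.
\bibitem[Singh et al.(2024)]{singh} S.~Singh, S.~Ravfogel, J.~Herzig, R.~Aharoni, R.~Cotterell, and P.~Kumaraguru. Representation surgery: Theory and practice of affine steering. \emph{ICML}, 2024.
\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem[Yang and Klein(2021)]{yang} K.~Yang and D.~Klein. FUDGE: Controlled text generation with future discriminators. \emph{NAACL}, 2021.
\end{thebibliography}

\appendix

\section{The TwinSteer algorithm}\label{app:alg}

For a function $F$ on the cube, let $F_j(u_{\le j})$ be its average over the coordinates after $j$.

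\medskip\noindent\textbf{Truncation.}
Suppose $F$ has mean zero and $|F|\le b$. Read the coordinates in order, stopping according to the following rule. At coordinate $j$, let
\[
A=\{z\in[0,1]:|F_j(u_{<j},z)|>b/4\}.
\]
Enlarge $A$ to a set $A'$ of length $\min(1,3|A|)$ by adding the leftmost part of its complement. If $u_j\in A'$, stop, and let $\widetilde F(u)$ be the average of $F_j(u_{<j},\cdot)$ over $A'$. If we never stop, let $\widetilde F(u)=F(u)$.

\medskip\noindent\textbf{Schedule.}
If $\chi=\|\Delta\|^2=0$, output $\Phi_Q^{-1}(\Phi_P(X))$. Otherwise, with $p=\min_zp_z$, set
\[
b_0=p^{-1/2},\qquad \tau=\sqrt{\eps\chi/m},\qquad \kappa=\log\frac{5b_0}{\theta\tau},\qquad N=\lceil64\kappa/\theta^2\rceil.
\]
Note that $|\Delta_i|\le b_0$ for each component $\Delta_i$, and that $\tau\le1\le b_0$.
\begin{enumerate}
\item Set $U=\Phi_P(X)$.
\item For $i=1,\dots,m$, set $F=\E[\Delta_i(X)\mid U]$, $b=b_0$, and
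\[
\rho_i=(1-2\theta)\sqrt\eps\,\|\Delta_i\|+\theta\tau.
\]
Repeat the following \emph{phase}, leaving component $i$ as soon as $\|F\|\le\rho_i$.
\begin{enumerate}
\item Perform $N$ rounds with $\lambda=\theta/b$ and fresh signs. After each, replace $(U,F)$ by $(U',F')$.
\item Replace $F$ by $\widetilde F$ and $b$ by $b/2$.
\end{enumerate}
\item Output $Y=\Phi_Q^{-1}(U)$.
\end{enumerate}
The norms in Step 2 are population quantities. The schedule is therefore deterministic, and is specified by the number of rounds spent on each component.

\section{Theorem proofs}

\subsection{Proof of Lemma~\ref{lem:round} (one round)}\label{app:round}

\begin{proof}
All densities in Eq.~\ref{eq:round} are bounded above and bounded away from zero, so both maps are invertible. Put $u^w=\Phi_{P_w}^{-1}(\xi)$. The uniform law has density $1/(1-w\lambda F)$ with respect to $P_w$, and $\Phi_{P_w}$ sends $P_w$ to the uniform law. Hence, given $W=w$, the density of $\Xi$ is
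\[
q_w(\xi)=\frac1{1-w\lambda F(u^w)}.
\]
Since $w-\lambda F=w(1-w\lambda F)$, Bayes' rule gives
\[
\E[W-\lambda F(U)\mid\Xi=\xi]=\frac{\sum_wq_w(\xi)\,(w-\lambda F(u^w))}{q_+(\xi)+q_-(\xi)}=\frac{\sum_ww}{q_+(\xi)+q_-(\xi)}=0.
\]
Conditioning on $U'$ is the same as conditioning on $\Xi$. This proves Eq.~\ref{eq:twin}.

The variables $W$ and $F(U)/\|F\|$ are orthonormal. Their inner products with $F'(U')$ are $\lambda\|F'\|^2$ and $\|F'\|^2/\|F\|$. Bessel's inequality gives
\[
\lambda^2\|F'\|^4+\|F'\|^4/\|F\|^2\le\|F'\|^2.
\]
This proves Eq.~\ref{eq:bessel}, which is trivial if $F'=0$.

Finally, Eq.~\ref{eq:twin} gives $I(W;U')=\E\,\psi(\lambda F')$, where
\[
\psi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{r\ge1}\frac{x^{2r}}{2r(2r-1)}\le\frac{x^2(1+x^2)}2.
\]
Since $|\lambda F'|\le\theta$, Eq.~\ref{eq:info} follows.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main} (TwinSteer)}\label{app:main}

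\begin{proof}
If $\chi=0$, there are no rounds and only the last step below is needed. Otherwise, we bound the truncation error, the leakage, and the information about the signs.

\emph{Step 1: truncation.}
Let $\sigma$ be the stopping coordinate, with $\sigma=n+1$ if we never stop. By construction, $\widetilde F=\E[F\mid\sigma,U_{<\sigma}]$. Thus $\widetilde F$ has mean zero and $\|\widetilde F\|\le\|F\|$.

If we have not stopped before $j$, then $|F_{j-1}|\le b/4$. If $|A'|=1$, the average over $A'$ is $F_{j-1}$. If $0<|A'|<1$, its absolute value is at most $(b+2\cdot b/4)/3$. If we never stop, then $|F|\le b/4$. In every case $|\widetilde F|\le b/2$. Rounds do not increase $\sup|F|$, so the algorithm always has $|F|\le b$.

The events $\{\sigma\ge j,\ U_j\in A\}$ are disjoint, and each implies $\max_l|F_l|>b/4$. Also $|A'|\le3|A|$. Since the conditional variance of $F$ is at most $b^2$,
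\begin{equation}\label{eq:trunc}
\|F-\widetilde F\|^2\le b^2\,\PP(\sigma\le n)\le3b^2\,\PP\bigl(\max_l|F_l|>b/4\bigr).
\end{equation}

\emph{Step 2: the error in one phase.}
Let $W_1,\dots,W_N$ be the signs of a completed phase, and let $(U,F)$ be the state before truncation. Each round uses only the current output and a fresh sign. So Eq.~\ref{eq:twin} and the tower property give $\lambda F=\E[W_r\mid U]$ for every $r\le N$. Averaging,
\[
\lambda F=\E\Bigl[\frac1N\sum_{r=1}^NW_r\Bigm|U\Bigr].
\]
Jensen's inequality gives $\E e^{s\lambda F}\le e^{s^2/(2N)}$ for all real $s$. Apply Doob's maximal inequality to $e^{s\lambda F_l}$ with $s=\pm N\theta/4$. Since $\lambda b=\theta$, we obtain
\[
\PP\bigl(\max_l|F_l|>b/4\bigr)\le2e^{-N\theta^2/32}.
\]
By Eq.~\ref{eq:trunc}, $\|F-\widetilde F\|\le\sqrt6\,b\,e^{-\kappa}$.

\emph{Step 3: leakage.}
Fix a component $i$. It is finished after at most $\lceil\log_2(b_0/(\theta\tau))\rceil$ phases, because then $\|F\|\le b\le\theta\tau\le\rho_i$.

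The difference $\E[\Delta_i\mid U]-F$ starts at zero. A round replaces it by a conditional expectation, which cannot increase its norm. The values of $b$ sum to at most $2b_0$, so all truncations together add at most $5b_0e^{-\kappa}=\theta\tau$. At the end of component $i$,
\[
\|\E[\Delta_i\mid U]\|\le(1-2\theta)\sqrt\eps\,\|\Delta_i\|+2\theta\tau.
\]
Later rounds and the output map cannot increase this norm. The triangle inequality in $\R^m$ gives
\[
\|\E[\Delta\mid Y]\|\le(1-2\theta)\sqrt{\eps\chi}+2\theta\tau\sqrt m=\sqrt{\eps\chi}.
\]
Thus $\leak(Y)\le\eps$.

\emph{Step 4: information about the signs.}
Number all rounds $1,\dots,S$, and let $U^{(r)}$ be the output of round $r$. The sign $W_r$ is independent of $(W_{<r},U^{(r-1)})$. Given $W_r$, the round is invertible. Hence
\[
I(W_{\le r};U^{(r)})=I(W_r;U^{(r)})+I(W_{<r};U^{(r-1)}).
\]
So the informations of the individual rounds add.

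Consider the rounds spent on component $i$, if there are any. Let $a_1,\dots,a_J$ be the values of $\|F\|^2$ at their starts. Truncation does not increase the norm. By Eqs.~\ref{eq:bessel} and~\ref{eq:info}, round $r<J$ therefore has twice its information at most
\[
(1+\theta^2)(1-a_{r+1}/a_r)\le(1+\theta^2)\log(a_r/a_{r+1}).
\]
For the last round, Eq.~\ref{eq:info} gives the bound $(1+\theta^2)\theta^2$. We have $a_1\le\|\Delta_i\|^2$ and $a_J>(1-2\theta)^2\eps\|\Delta_i\|^2$. Also $-2\log(1-2\theta)+\theta^2\le6\theta$ for $\theta\le1/4$. Summing over rounds and components, the vector $\mathbf W$ of all signs satisfies
\begin{equation}\label{eq:total}
2I(\mathbf W;Y)\le2I(\mathbf W;U^{(S)})\le C_\theta.
\end{equation}

\emph{Step 5: disturbance.}
Each round preserves the uniform law, so $Y\sim Q$. For fixed signs, every map used is increasing triangular, so the edit is causal.

Put $X^\circ=\Phi_R^{-1}(\Phi_P(X))\sim R$. Then $X$ is an increasing triangular function of $X^\circ$, and Theorem~\ref{thm:bkm} gives
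\[
\E|X-X^\circ|_M^2\le2\KL(P\|R).
\]
The vector $\mathbf W$ is independent of $X^\circ$. Given $\mathbf W$, the output $Y$ is also an increasing triangular function of $X^\circ$. Applying Theorem~\ref{thm:bkm} conditionally,
\[
\E|Y-X^\circ|_M^2\le2\,\E\,\KL\bigl(\mathrm{Law}(Y\mid\mathbf W)\,\|\,R\bigr)=2\KL(Q\|R)+2I(\mathbf W;Y).
\]
Eq.~\ref{eq:total} and the triangle inequality complete the proof.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:time} (streaming implementation)}\label{app:time}

\begin{proof}
Each component uses $O(\kappa)$ phases of $N$ rounds, which gives the bound on $S$.

Consider one round, with output $u'$ and twins $u^+,u^-$. The first $j$ coordinates of $\Phi_{P_w}$ are the corresponding map for the marginal density $1-w\lambda F_j$. The computation in Lemma~\ref{lem:round} therefore gives
\[
\pi_j^w:=\PP(W=w\mid U'_{\le j}=u'_{\le j})\ \propto\ \frac1{1-w\lambda F_j(u^w_{\le j})}.
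\]
The $j$th component of $\Phi_{P_w}$ at the prefix $u^w_{<j}$ is
\[
G_w(z)=\int_0^z\frac{1-w\lambda F_j(u^w_{<j},v)}{1-w\lambda F_{j-1}(u^w_{<j})}\,dv.
\]
Given the sign and the prefix, $U_j$ is uniform. The conditional distribution function of $\Xi_j$ given $\Xi_{<j}$ is thus $\sum_w\pi_{j-1}^wG_w^{-1}$. Consequently,
\begin{equation}\label{eq:online}
G_+(u_j^+)=G_-(u_j^-),\qquad u'_j=\pi_{j-1}^+u_j^++\pi_{j-1}^-u_j^-.
\end{equation}
Any one of $u_j^+,u_j^-,u'_j$ determines the other two. For a bounded function $H$ and $H'=\E[H(U)\mid U']$, causality gives
\begin{equation}\label{eq:push}
H'_j(u'_{\le j})=\sum_w\pi_j^wH_j(u^w_{\le j}).
\end{equation}

Maintain a binary tree of depth $S$. Its root stores the output prefix, and the children of each node store its twins under the preceding round. The true input is the leaf selected by the signs. Each node also stores its posterior weights and the state of any truncation.

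At coordinate $j$, query the prefix predictor at every leaf and every grid interval. This gives the $m$ components of $\E[\Delta\mid U_{\le j}]$ as step functions of the new coordinate. Work upwards, computing the corresponding functions and the current function $F_j$ at each node.

Each $G_w$ is piecewise linear. By Eqs.~\ref{eq:online} and~\ref{eq:push}, a parent's functions are step functions whose breakpoints come from merging those of its children. Truncation adds at most one breakpoint. A node at height $h$ therefore has fewer than $2^h(L+1)$ pieces, and each level takes $O(m2^SL)$ operations.

Finally, use Eq.~\ref{eq:online} to pass the observed coordinate from the true leaf to the root. Emit its image under the next component of $\Phi_Q^{-1}$. Then pass the root's coordinate down to update the other nodes.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:price} (exact price)}\label{app:price}

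Both lower bounds rest on the following inequality.

\begin{lemma}\label{lem:lower}
Let $X_1,\dots,X_T$ be independent, and let $Y$ be a causal edit. Let $D(X)$ be real, centered and square integrable. Put
\[
D_t=\E[D\mid X_{\le t}],\quad \widehat D_t=\E[D\mid Y_{\le t}],\quad e_t=D_t-\widehat D_t,\quad \ell_t=\|\widehat D_t\|^2.
\]
Let $x_t$ be a centered function of $X_t$ with unit variance, and let $y_t$ be a square-integrable function of $Y_t$. Then $\E e_t=0$, $\|e_t\|^2=\|D_t\|^2-\ell_t$, and
\[
\E[Dx_t]\le\E[e_t(x_t-y_t)]+\sqrt{\ell_t-\ell_{t-1}}.
\]
\end{lemma}

\begin{proof}
Causality gives $\widehat D_t=\E[D_t\mid Y_{\le t}]$. So $e_t$ is orthogonal to every function of $Y_{\le t}$, which proves the first two claims. Moreover, $x_t$ is independent of $Y_{<t}$. Hence
\[
\E[Dx_t]=\E[D_tx_t]=\E[e_t(x_t-y_t)]+\E[(\widehat D_t-\widehat D_{t-1})x_t].
\]
Since $\widehat D_t$ is a martingale, its increment has squared norm $\ell_t-\ell_{t-1}$. Apply Cauchy--Schwarz.
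\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:price}]
The upper bound is Theorem~\ref{thm:main} with $\theta\to0$. For the lower bounds, triangular whitening lets us assume $\Sigma=I$. We may also assume that $Y$ is square integrable.

Fix $\delta>0$. Choose $a_t\ge0$ so that $s_t=\sum_{r\le t}a_r^2$ satisfies
\[
s_t+\delta=\delta(1+1/\delta)^{t/T}.
\]
Then $s_T=1$. For a coordinate $i\le m$, apply Lemma~\ref{lem:lower} to $D^{(i)}=\sum_ta_tX_{t,i}$, with $x_t=X_{t,i}$ and $y_t=Y_{t,i}$. Writing $v_t=\Var(Y_{t,i}-X_{t,i})$, we get
\[
a_t\le\sqrt{(s_t-\ell_t)v_t}+\sqrt{\ell_t-\ell_{t-1}}.
\]
Cauchy--Schwarz, with weights $s_t-\ell_t$ and $\ell_t+\delta$, now gives
\[
v_t\ge\frac{a_t^2}{s_t+\delta}-\frac{\ell_t-\ell_{t-1}}{\ell_t+\delta}
=\frac{\ell_{t-1}+\delta}{\ell_t+\delta}-\Bigl(\frac\delta{1+\delta}\Bigr)^{1/T}.
\]
The first ratios on the right have product $\delta/(\ell_T+\delta)$. By the arithmetic--geometric mean inequality,
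\[
\sum_tv_t\ge\Lambda_\delta(\ell_T),\qquad
\Lambda_\delta(\ell):=T\Bigl[\Bigl(\frac\delta{\ell+\delta}\Bigr)^{1/T}-\Bigl(\frac\delta{1+\delta}\Bigr)^{1/T}\Bigr].
\]

Clip each $D^{(i)}$ to $[-r,r]$, and form a concept from these functions by Eq.~\ref{eq:realize}. Let $\eta_r$ be the $L^2$ error of clipping a standard Gaussian. If the leakage is at most $\eps$, the triangle inequality shows that the average of $\ell_T$ over $i$ is at most $(\sqrt\eps+\eta_r)^2$. The function $\Lambda_\delta$ is convex and decreasing, so
\[
\Var(Y-X)\ge m\Lambda_\delta\bigl((\sqrt\eps+\eta_r)^2\bigr).
\]
Letting $r\to\infty$ gives $\mathrm{Price}_T(k,\eps)\ge m\Lambda_\delta(\eps)$.

For $\eps=0$, let $\delta\to0$ to obtain $mT$. For $\eps>0$, take $\delta=\eps/T$. Using $e^{-x}-e^{-y}\ge(y-x)e^{-y}$,
\[
\Lambda_\delta(\eps)\ge\Bigl(1+\frac T\eps\Bigr)^{-1/T}\log\frac{1+T/\eps}{1+T}.
\]
By concavity, the logarithm is at least $\frac T{T+1}\log(1/\eps)$.
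\end{proof}

\subsection{Proof of Thm.~\ref{thm:dual} (erasure is equivalent to steering)}\label{app:dual}

\begin{proof}
We use the minimax theorem of \citet{fan}. Let $\mathcal C$ be a compact convex set and $\mathcal K$ a convex set. If $\Gamma$ is convex on $\mathcal K$, and concave and upper semicontinuous on $\mathcal C$, then
\[
\inf_{\mathcal K}\max_{\mathcal C}\Gamma=\max_{\mathcal C}\inf_{\mathcal K}\Gamma.
\]
For every bounded centered $\Delta$ and bounded $g$, completing squares gives
\begin{align}
2\E\langle\Delta(X),g(Y)\rangle-\eps\|\Delta\|^2&\le\eps^{-1}\Var\bigl(\E[g(Y)\mid X]\bigr),\label{eq:sq1}\\
2\E\langle\Delta(X),g(Y)\rangle-\Var(g(Y))&\le\|\E[\Delta\mid Y]\|^2.\label{eq:sq2}
\end{align}

Assume (S), and fix a concept with $|\Delta|\le b$. Let $\mathcal C=\{g:|g|\le b\}$, which is weakly compact in $L^2(Q;\R^m)$. Put
\[
\Gamma(K,g)=2\E\langle\Delta(X),g(Y)\rangle-\|g(Y)\|^2-\eps\|\Delta\|^2.
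\]
This is affine in $K$ and concave in $g$. It is norm continuous on $\mathcal C$, by boundedness and absolute continuity. It is therefore weakly upper semicontinuous. By Eq.~\ref{eq:sq1} and (S), $\inf_K\Gamma\le0$ for each $g$. Also
\[
\max_g\Gamma=\|\E[\Delta\mid Y]\|^2-\eps\|\Delta\|^2.
\]
The minimax theorem gives (E).

Now assume (E), and fix $g$ with $|g|\le b$. Let $\mathcal C$ consist of the centered $\Delta$ with $|\Delta|\le2b/\eps$, in the weak topology of $L^2(P;\R^m)$. Put
\[
\Gamma(K,\Delta)=2\E\langle\Delta(X),g(Y)\rangle-\Var(g(Y))-\eps\|\Delta\|^2.
\]
This is concave and upper semicontinuous in $\Delta$. It is convex in $K$, because variance is concave under mixtures. By Eq.~\ref{eq:realize}, (E) applies to every $\Delta\in\mathcal C$. Eq.~\ref{eq:sq2} then gives $\inf_K\Gamma\le0$. Equality in Eq.~\ref{eq:sq1} is attained in $\mathcal C$, so
\[
\max_\Delta\Gamma=\eps^{-1}\Var\bigl(\E[g(Y)\mid X]\bigr)-\Var(g(Y)).
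\]
The minimax theorem gives (S).
\end{proof}

\subsection{Proof of Thm.~\ref{thm:tokens} (number of interventions)}\label{app:tokens}

\begin{proof}
\emph{Upper bound.}
Let $\mathcal K$ be the causal edits with $Y\sim P$ and at most $\frac12\sqrt{Tm\log(1/\eps)}$ replacements in expectation. We verify (S).

Fix $g$. Write $g-\E_Pg=Ah$, where $h$ is centered with identity covariance under $P$ and has dimension at most $m$. Consider the joint law
\[
Y\sim P,\qquad W=\sqrt{1-\eps}\,h(Y)+\sqrt\eps\,G,
\]
with $G$ an independent standard Gaussian. Since $W$ has identity covariance, the Gaussian maximum entropy bound gives $I(W;Y)\le\frac m2\log(1/\eps)$.

Draw $W$ first, independently of $X$. At step $t$, generate $Y_t$ from its conditional law given $(W,Y_{<t})$, maximally coupled with $X_t$. This is Marton's coupling. It is causal and reproduces the joint law above. Pinsker's inequality, Cauchy--Schwarz and the chain rule give
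\[
\sum_t\PP(Y_t\ne X_t)\le\sum_t\sqrt{\tfrac12I(W;Y_t\mid Y_{<t})}\le\sqrt{\tfrac T2I(W;Y)}.
\]
So this edit belongs to $\mathcal K$. Because $W$ is centered and independent of $X$,
\[
\E[h(Y)\mid X]=\E\bigl[h(Y)-\sqrt{1-\eps}\,W\bigm|X\bigr].
\]
The vector inside the last expectation has covariance $\eps I$. Hence $\Var(\E[g(Y)\mid X])\le\eps\Var(g(Y))$, which proves (S). Apply Theorem~\ref{thm:dual} with a parameter $\eps'<\eps$, and let $\eps'\uparrow\eps$.

\emph{Lower bound.}
Put $J=\lfloor\log_4(1/\eps)\rfloor\ge1$ and $h=\lfloor T/(mJ)\rfloor\ge1$. Take $mJ$ consecutive blocks of $h$ seeds, indexed in lexicographic order by $(i,j)$ with $i\le m$ and $j\le J$. In each block, run the random walk of partial sums, and freeze it when its absolute value first reaches $2\sqrt h$ or more. Its final value $R_{ij}$ satisfies
\[
\E R_{ij}=0,\qquad \E R_{ij}^2\le h,\qquad |R_{ij}|\le3\sqrt h.
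\]
By Kolmogorov's inequality, it is frozen with probability at most $1/4$.

Form a concept from $D^{(i)}=\sum_j2^jR_{ij}$ by Eq.~\ref{eq:realize}. We have $\|D^{(i)}\|^2\le4^{J+1}h/3\le4h/(3\eps)$. So if the leakage is at most $\eps$, the average of $\ell_T^{(i)}=\|\E[D^{(i)}\mid Y]\|^2$ over $i$ is at most $4h/3$.

For $t$ in block $(i,j)$, we have $\E[D^{(i)}X_t]\ge\frac34\,2^j$. Also $|D^{(i)}_t|\le6\sqrt h\,2^j$, so $|e_t|\le12\sqrt h\,2^j$. Lemma~\ref{lem:lower} gives
\[
\tfrac34\,2^j\le24\sqrt h\,2^j\,\PP(Y_t\ne X_t)+\sqrt{\ell_t^{(i)}-\ell_{t-1}^{(i)}}.
\]
Fix $j$ and sum over $i$ and over the steps of block $(i,j)$. By Cauchy--Schwarz, the square roots sum to at most $mh\sqrt{4/3}$. Since $2^j\ge2$, the expected number of replacements in these blocks is at least
\[
\frac{m\sqrt h}{24}\Bigl(\frac34-\frac1{\sqrt3}\Bigr)\ge\frac{m\sqrt h}{140}.
\]
Now sum over $j$. The bounds $h\ge T/(2mJ)$ and $J\ge\log(1/\eps)/(2\log4)$ give the claim.
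\end{proof}

\subsection{Proof of Cor.~\ref{cor:classes} (persistent concepts)}\label{app:classes}

\begin{proof}
Take $Q=R=N(\E X,\Sigma)$ in Theorem~\ref{thm:main}. Convexity of relative entropy gives $2\KL(P\|R)\le B$, which proves the upper bound.

For the lower bound, we may assume that $B>0$ and that $Y$ is square integrable. Center and whiten, so that $X=\mu_Z+G$ with $G$ standard Gaussian and independent of $Z$. Put $\widehat\mu=\E[\mu_Z\mid Y]$ and $e=\mu_Z-\widehat\mu$. Expanding $\mu_Z$ in the basis $\phi$ and using Cauchy--Schwarz gives
\[
\|\widehat\mu\|^2\le B\chi^2(Z;Y)\le m\eps B.
\]
The vector $\widehat\mu$ lies in a fixed subspace of dimension at most $m$. Also $e$ is orthogonal to functions of $Y$, and $\|e\|\le\sqrt B$. Therefore
\[
\sqrt B\,\|X-Y\|\ge\E\langle e,X\rangle=B-\|\widehat\mu\|^2-\E\langle\widehat\mu,G\rangle\ge(1-m\eps)B-m\sqrt{\eps B}.
\]
Dividing by $\sqrt B$ completes the proof.
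\end{proof}

\end{document}
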